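# Worst-Case Efficiency of Kernel Plug-In Detectors with Arbitrary Bandwidth

Claude

*Autonomous unpublished manuscript*

***Abstract*—A detector for unknown noise can be built by inserting a kernel density estimate into the maximum *a posteriori* rule. We ask how much worse than the linear detector it can be when the bandwidth is too large. The signals are weak and have zero sums, and the noise density has finite variance and an integrable derivative. For the Laplace kernel and unlimited training, we prove that the relative efficiency is at least 108/125 for every such density and every bandwidth. This is the Hodges–Lehmann constant, and it cannot be improved. With $n$ training samples the bound holds asymptotically, uniformly over densities of a given variance, if the bandwidth $h$ satisfies $nh^4\to\infty$. If $nh^4\to0$ and $nh\to\infty$, the worst-case efficiency tends to zero. For the logistic kernel and unlimited training, the efficiency is at least 1/4. Some other smooth log-concave kernels can give a detector that is worse than guessing.**

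***Index Terms*—Bandwidth, efficacy, Hodges–Lehmann bound, kernel estimate, oversmoothing, weak signals.**

## I. INTRODUCTION

Suppose that one of several known signals is observed in additive noise with an unknown density $f$. Gustafsson, Hössjer, and Öberg [6] proposed to estimate $f$ from a training sequence by a kernel method and to use the estimate in the maximum *a posteriori* (MAP) detector. They proved that the weak-signal error probability approaches the optimal one when the bandwidth $h$ tends to zero at a suitable rate. The theory of adaptive estimation [1], [11] uses the same limit.

A receiver works with one bandwidth, which may be large compared with the features of $f$, or with its whole spread. The detector is then matched to a smoothed density that can be very different from $f$. Its distance function need not be convex, and it is not obvious that it even favors the transmitted signal. We ask how much it can lose against the linear detector, which needs no training at all.

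For rank tests, the corresponding question has classical answers. The efficiency of the Wilcoxon test relative to the $t$-test is at least $108/125=0.864$ (Hodges and Lehmann [7]), and that of the normal scores test is at least one (Chernoff and Savage [2]). Related guarantees hold for composite quantile regression [12]. Feng *et al.* [4] attain the best efficiency among convex loss functions by projecting a consistent estimate of the score.

The closest result we know for kernel scores with a nonvanishing bandwidth is due to Gupta, Lee, and Price [5]. They estimate a center of symmetry by applying a clipped Gaussian-kernel score to observations with added noise. They attain the Fisher information of the smoothed density, with sub-Gaussian confidence bounds. At a fixed confidence level their bandwidth range is $\sigma n^{-1/13}\lesssim h\le\sigma$, where $\sigma^2$ is the noise variance and $n$ the sample size. A guarantee of this kind becomes empty for large $h$, since the smoothed information is $O(h^{-2})$.

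We show that with the Laplace kernel, the unmodified plug-in detector attains both the information of its smoothed density and the Hodges–Lehmann bound, with no upper limit on $h$. As $h\to\infty$ its score becomes the Wilcoxon score, so the inequality of [7] is a limiting case of ours. We also find the order, $\sigma n^{-1/4}$, of the smallest bandwidth for which the guarantee survives finite training. For the logistic kernel, which is used in the simulations of [6], we obtain a positive bound by extending the score to a complex strip.

Section II describes the detection problem. Section III treats unlimited training, and Section IV finite training. All proofs are in the Appendices.

## II. DETECTION PROBLEM

### A. Model and Detectors

The received vector is
$$X=\theta s_k+N\in\mathbb R^t,\qquad \theta=C/\sqrt t,$$
where $C>0$ and the signals $s_1,\dots,s_M$ are equally likely. The components of $N$ are independent, with density $f$ and distribution function $F$. Given a function $\rho$ with score $\psi=\rho'$, the detector $\phi$ selects the $k$ that minimizes $\sum_i\rho(X_i-\theta s_{ki})$. We use two conditions.

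i) $f$ is absolutely continuous, $\int|f'|<\infty$, and its variance $\sigma^2$ is finite.

ii) $\sum_i s_{ki}=0$ and $\max_i|s_{ki}|=o(\sqrt t)$ for each $k$. There are distinct points $m_1,\dots,m_M$ of a Euclidean space such that $\theta\|s_j-s_k\|\to\|m_j-m_k\|$.

We assume neither symmetry nor finite Fisher information $I(f)=\int f'^2/f$. None of our constants depends on $f'$.

### B. Asymptotic Error Probability and Efficacy

Put
$$B(\psi)=-\int\psi f',\qquad V(\psi)=\operatorname{Var}\psi(N_1),\qquad \mathcal E(\psi)=\frac{B(\psi)_+^2}{V(\psi)},$$
with $0/0=0$. The positive part matters, since a detector with $B<0$ favors the wrong signals.

Let $Z$ be a standard normal vector, and let $G(\mathcal E)$ be the average error probability of the nearest-point rule applied to $m_k+Z/\sqrt{\mathcal E}$. The function $G$ is continuous and decreasing. Write $P(\phi)$ for the limit of the error probability as $t\to\infty$. The following is a version of the weak-signal formula of [8] and [6, Theorem 2.1].

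*Proposition 2.1:* Assume i) and ii), and let $\psi$ be bounded with $V(\psi)>0$. If $B(\psi)>0$, then $P(\phi)=G(\mathcal E(\psi))$. If $B(\psi)<0$ and $M=2$, then $P(\phi)>1/2$.

The linear detector, $\rho(y)=y^2$, has limiting error probability $G(1/\sigma^2)$. The efficiency relative to it is therefore
$$e(\psi)=\sigma^2\mathcal E(\psi).$$

## III. OFF-LINE DETECTOR WITH UNLIMITED TRAINING

Let $N_1,\dots,N_n$ now denote a training sample from $f$, independent of $X$. Let $K$ be a positive symmetric density with $K'/K$ bounded. The plug-in detector $\hat\phi_n$ uses $\rho=-\log\hat f_n$, where
$$\hat f_n(y)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{y-N_i}h\Big),\qquad \hat\psi_n=-\hat f_n'/\hat f_n .$$
This is the off-line detector of [6] without truncation. Put
$$f_h=E\hat f_n,\qquad \psi_h=-f_h'/f_h .$$
For fixed $h$ and $n\to\infty$, bounded convergence shows that $B(\hat\psi_n)\to B(\psi_h)$ and $V(\hat\psi_n)\to V(\psi_h)$ in probability. Thus $\psi_h$ describes unlimited training. We consider two kernels.

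iiia) The Laplace kernel, $K(u)=e^{-|u|}/2$.

iiib) The logistic kernel, $K(u)=e^{-u}/(1+e^{-u})^2$.

*Theorem 3.1:* Assume i) and iiia). For every $h>0$,
$$\mathcal E(\psi_h)\ \ge\ \mathcal E_*:=\max\Big\{\frac{108}{125\,\sigma^2},\ I(f_h)+2h^2I(f_h)^2\Big\}. \tag{3.1}$$
The infimum of $e(\psi_h)$ over all $h>0$ and all $f$ satisfying i) equals $108/125$.

Under ii), the detector therefore needs at most $0.64$ dB more signal energy than the linear detector, whatever the bandwidth. The second term in (3.1) and the Cramér–Rao inequality also give
$$e(\psi_h)\ge1-\frac{4h^4}{(\sigma^2+2h^2)^2}.$$

*Theorem 3.2:* Assume i) and iiib). For every $h>0$,
$$\sqrt{e(\psi_h)}\ \ge\ 1-\min\Big\{\frac12,\ \frac h{\sqrt5\,\sigma},\ \frac{3\sigma^2}{2h^2}\Big\}. \tag{3.2}$$

In particular $e(\psi_h)\ge1/4$, and the lower bound tends to one both as $h/\sigma\to0$ and as $h/\sigma\to\infty$. We have not found the best constant for this kernel.

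The usual regularity conditions on $K$ do not imply any positive bound.

*Proposition 3.3:* Let $K$ be a positive, symmetric, continuously differentiable density with $K'/K$ bounded. Suppose that its characteristic function takes a negative value. Then for every $h>0$ there is an $f$ satisfying i) with $B(\psi_h)<0$. For two signals satisfying ii), the limiting error probability then exceeds $1/2$.

An example is the logistic density convolved with the uniform density on $[-1,1]$. It is smooth and log-concave, and it meets all the kernel conditions of [6]. The Gaussian kernel is not covered by any of our results.

## IV. OFF-LINE DETECTOR WITH FINITE TRAINING

In this section the kernel is Laplace and the bandwidth is nonrandom.

### A. A Uniform Bound

*Theorem 4.1:* There is an absolute constant $C_0$ such that, under i) and iiia), for all $n\ge1$ and $h>0$,
$$E\Big(1-\sqrt{\mathcal E(\hat\psi_n)/\mathcal E_*}\Big)_+\le C_0\Big(\frac{(2+\sigma^2/h^2)^2}{n}\Big)^{1/3}. \tag{4.1}$$

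Markov's inequality and Proposition 2.1 give the following consequence.

*Corollary 4.2:* Assume ii) and iiia), and fix $\sigma$. If $n\to\infty$ and $nh_n^4\to\infty$, then
$$P(\hat\phi_n)\le G\Big(\frac{108}{125\,\sigma^2}\Big)+o_p(1),$$
uniformly over densities with variance $\sigma^2$ that satisfy i).

Here $h_n$ may tend to zero, stay fixed, or grow arbitrarily fast.

### B. Sharpness of the Bandwidth Condition

*Theorem 4.3:* Assume iiia), and fix $\sigma$. Suppose that $nh_n\to\infty$ and $nh_n^4\to0$. Then there is a sequence of densities satisfying i), with variance $\sigma^2$ and uniformly bounded Fisher information, along which $e(\hat\psi_n)\to0$ in probability.

The densities in this theorem have a rare, widely spread component. On that component the training points are isolated, and $|\hat\psi_n|$ is close to its maximal value $1/h$.

## APPENDIX I
## PROOFS OF PROPOSITION 2.1 AND THEOREM 3.1

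In the Appendices, $N$ is a single noise variable. Except in the first proof, we rescale so that $h=1$. We also take $EN=0$ when proving lower bounds. We write $g=f_h$ and $\psi=\psi_h$, and put $A=\int f\psi^2\ge V(\psi)$.

### Proof of Proposition 2.1

As $u\to0$, we have $\|f(\cdot-u)-f+uf'\|_1=o(u)$ and $E[\psi(N+u)-\psi(N)]^2\to0$. Hence $\rho(N+a)-\rho(N)-a\psi(N)$ has mean $Ba^2/2+o(a^2)$ and variance $o(a^2)$.

Suppose that $s_k$ is sent, and put $a_i=\theta(s_{ki}-s_{ji})$, so that $\sum a_i=0$. The distance to signal $j$ minus the distance to signal $k$ is
$$\sum_i a_i\psi(N_i)+\tfrac12B\|m_k-m_j\|^2+o_p(1).$$
By the Lindeberg theorem, these differences converge jointly in law to
$$\sqrt V\,\langle m_k-m_j,Z\rangle+\tfrac12B\|m_k-m_j\|^2 .$$
Both assertions follow. ∎

### Proof of Theorem 3.1

For the Laplace kernel, $g-g''=f$ and $|\psi|\le1$. Thus
$$r:=f/g=1-\psi^2+\psi'. \tag{A1}$$
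Put $I=\int g\psi^2=I(g)$ and $p=\frac23\int g\psi^4$. Integrating $(g\psi^3)'$ gives $\int g\psi^2\psi'=p/2$. It follows from (A1) that
$$A=I-p,\qquad B(\psi)=\int fr-1+A. \tag{A2}$$
Since $I^2\le\int g\psi^4\le I$, and by the Cramér–Rao inequality,
$$p\ge\tfrac23I^2,\qquad I/3\le A\le I\le1,\qquad I\ge1/(\sigma^2+2). \tag{A3}$$

For use in Appendix III, we prove the bound with $r$ truncated. Define
$$\kappa=\frac{\sqrt{\sigma^2+2}}\sigma,\qquad L=8\kappa,\qquad R=\int f\min(r,L),\qquad D=R-1 .$$

*Lemma I.1:* We have $D>0$ and $W:=(D+A)^2/A\ge\mathcal E_*$.

The lemma implies (3.1), because $B(\psi)\ge D+A$.

*Proof:* For every bounded function $u\le L/2$,
$$R\ge2\int fu-\int gu^2, \tag{A4}$$
since $2ru-u^2\le\min(r^2,Lr)$ pointwise.

*Step 1: Two lower bounds for $W$.* Take $u=1+a(I-\psi^2)$ in (A4), where $0<aI\le3\kappa/2$. This gives
$$D\ge2ap-a^2\big(\tfrac32p-I^2\big). \tag{A5}$$
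Choosing $a$ small shows that $D>0$.

If $D\ge\kappa I$, then $W\ge D^2/I\ge\kappa^2I\ge\sigma^{-2}$ and $W\ge4D\ge I+2I^2$, and we are done. Assume from now on that $D<\kappa I$. In particular, $R\le2\kappa$.

By (A3), the choice $a=D/p$ is now allowed in (A5). With $q=\frac32D-p$, it yields $pq\ge DI^2$. Hence $q>0$, and
$$D\ge\frac{16}9I^2,\qquad \frac1p+\frac1q\le\frac3{2I^2}. \tag{A6}$$
For any $\lambda\ge2/3$,
$$W\ge2\lambda(D+A)-\lambda^2A=\lambda(2-\lambda)I+\frac\lambda3\big[(3\lambda-2)p+4q\big].$$
We bound the bracket in two ways. The arithmetic–geometric mean inequality gives
$$W\ge\lambda I\Big[2-\lambda+\frac43\sqrt{(3\lambda-2)D}\Big]. \tag{A7}$$
The Cauchy–Schwarz inequality and (A6) give
$$W\ge\lambda(2-\lambda)I+\frac{2\lambda}9\big(2+\sqrt{3\lambda-2}\big)^2I^2. \tag{A8}$$
With $\lambda=1$, (A8) reads $W\ge I+2I^2$. It remains to show that $\sigma^2W\ge0.864$.

*Step 2: The case $I\le1/2$.* We sharpen the Cramér–Rao inequality by means of Huber's function [9]. For $c>0$, let $H(y)=y^2$ if $|y|\le c$, and $H(y)=2c|y|-c^2$ otherwise. Since $|\psi|\le1$, we have $2cy\psi-c^2\psi^2\le H(y)$. Integrating against $g$ gives
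$$2c-c^2I\le E(K*H)(N).$$
The function $K*H$ is even. Its value at zero and the maximum of its second derivative both equal $2(1-e^{-c})$. The right side is therefore at most $(1-e^{-c})(2+\sigma^2)$, so
$$\sigma^2\ge\frac{2c-c^2I}{1-e^{-c}}-2. \tag{A9}$$

Table I lists instances of (A8) and (A9), rounded so as to weaken them. Its first row uses (A3) in place of (A9).

**TABLE I**

| Range of $I$ | $\lambda$ | $W\ge$ | $c$ | $\sigma^2\ge$ | Product at the endpoints |
|---|---|---|---|---|---|
| $(0,0.25]$ | $4/3$ | $3.45I^2+0.888I$ | – | $1/I-2$ | $0.8880,\ 0.8752$ |
| $[0.25,0.35]$ | $2$ | $7.111I^2$ | $3$ | $4.314-9.472I$ | $0.8648,\ 0.8700$ |
| $[0.35,0.41]$ | $2$ | $7.111I^2$ | $2$ | $2.626-4.627I$ | $0.8768,\ 0.8713$ |
| $[0.41,0.45]$ | $11/4$ | $12.375I^2-2.063I$ | $1.8$ | $2.312-3.882I$ | $0.8892,\ 0.8914$ |
| $[0.45,0.5]$ | $3$ | $14.388I^2-3I$ | $1.5$ | $1.861-2.897I$ | $0.8714,\ 0.8650$ |

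In each row, the product of the two bounds is a product of positive affine functions of $I$. It is thus log-concave and is smallest at an endpoint. Hence $\sigma^2W>0.864$.

*Step 3: A second variance inequality.* We claim that
$$\sigma^2IR\,(R-0.5075)\ge\frac{36}{125}. \tag{A10}$$
Define $\tau=\tau(y)\in[-1,1]$ by $F(y)=\frac12+\frac34(\tau-\tau^3/3)$, and put $w=1-\tau^2$. Then $\tau(N)$ has the parabolic density $\frac34(1-x^2)_+$, which is the extremal density in [7]. Consequently
$$\int f\tau^2=\frac15,\qquad\int fw=\frac45,\qquad\int_y^\infty f\tau=\frac3{16}w(y)^2 .$$
By Fubini's theorem and the Cauchy–Schwarz inequality,
$$\int w^2\,dy=\frac{16}3E[N\tau(N)]\le\frac{16\sigma}{3\sqrt5}.$$

Let $\bar g=\frac54\int fwg$, and take $u=\frac58Rw\,(3-g/\bar g)_+$. Then $u\le15\kappa/4<L/2$ and $\int fu\ge R$. Since $x(3-x)_+^2\le4$ for $x\ge0$, we also have $gu^2\le\frac{25}{16}R^2\bar g\,w^2$. Thus (A4) gives
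$$\sigma R\,\bar g\ge\frac{3\sqrt5}{25}. \tag{A11}$$

To bound $\bar g$ from above, introduce
$$\chi=\frac{15}8\Big(\tau-\frac23\tau^3+\frac15\tau^5\Big)=-1+\frac52\int_{-\infty}^yfw .$$
Then $2\bar g=\int g\chi'=\int g\psi\chi$, and so
$$4\bar g^2\le I\int g\chi^2. \tag{A12}$$
A direct factorization shows that
$$1-\chi^2=w^3\Big(1-\frac{33}{64}\tau^2+\frac9{64}\tau^4\Big)\ge w^3\Big(1-\frac{33}{128}\tau^2\Big)^2 .$$
Therefore
$$\mu:=\int f\sqrt{1-\chi^2}\ \ge\ \frac32\int_0^1(1-x^2)^{5/2}\Big(1-\frac{33}{128}x^2\Big)dx=\frac{15\pi}{64}\cdot\frac{991}{1024}>0.7125,$$
and $\mu^2>0.5075$. Apply (A4) with $u=R\sqrt{1-\chi^2}/\mu\le3\kappa$. The result is $\int g(1-\chi^2)\ge\mu^2/R$. Together with (A11) and (A12), this proves (A10).

*Step 4: The case $I>1/2$.* By (A10), it suffices to prove that
$$W\ge3I(D+1)(D+0.4925). \tag{A13}$$
For $\omega>0$, put $\lambda=(\omega^2D+2)/3$ in (A7). This gives
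$$W\ge\frac I9(\omega^2D+2)\big((4\omega-\omega^2)D+4\big).$$
With $x=1/D$, inequality (A13) follows if
$$Q_\omega(x):=\omega^3(4-\omega)-27+(2\omega^2+8\omega-40.2975)x-5.2975x^2\ge0$$
for some $\omega$. By (A6), $0<x<9/4$. Each $Q_\omega$ is concave, so Table II completes the proof of the lemma. ∎

**TABLE II**

| Range of $x$ | $\omega$ | Lower bounds for $Q_\omega$ at the endpoints |
|---|---|---|
| $[0,0.3]$ | $3$ | $0,\ 0.03$ |
| $[0.3,1.1]$ | $3.3$ | $0.04,\ 0.41$ |
| $[1.1,2]$ | $3.7$ | $0.13,\ 0.37$ |
| $[2,2.25]$ | $3.9$ | $0.38,\ 0.08$ |

To prove sharpness, return to the original scale, fix $f$, and let $h\to\infty$. Then $h\psi_h\to2F-1$ pointwise and boundedly, so
$$e(\psi_h)\to12\sigma^2\Big(\int f^2\Big)^2.$$
For $f(y)=\frac34(1-y^2)_+$, the limit is $108/125$. ∎

## APPENDIX II
## PROOFS OF THEOREM 3.2 AND PROPOSITION 3.3

### Proof of Theorem 3.2

Put $T(y)=\tanh(y/2)$. Then $K=(1-T^2)/4$, $T'=2K$, and $K'=-TK$. Let $\langle T^j\rangle_y$ be the mean of $T^j(y-N)$ under the weight $K(y-N)/g(y)$. Differentiation gives
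$$\psi(y)=\langle T\rangle_y,\qquad\psi'(y)=\tfrac12+\psi(y)^2-\tfrac32\langle T^2\rangle_y. \tag{A14}$$
In particular, $|\psi|\le1$ and $-1\le\psi'\le1/2$.

The next lemma uses the classical fact that $K$ is, up to a constant, the Bergman kernel of a strip. We carry out the required calculation directly.

*Lemma II.1:* For real $\alpha,\beta$, put $v(y)=\psi(y)-\alpha-\beta y$. Then
$$E\Big[\tfrac56v(N)^2+(\alpha+\beta N)v(N)+\tfrac32v'(N)^2-(1-2\beta)v'(N)\Big]\le\frac{\beta^2}3. \tag{A15}$$

*Proof:* This argument does not use $EN=0$. By conditioning on $|N|\le a$ and letting $a\to\infty$, with dominated convergence, we may assume that $f$ has compact support.

The function $T$ maps the strip $S=\{|\operatorname{Im}z|<\pi/2\}$ conformally onto the unit disk. On the closure of $S$ we have $\operatorname{Re}K>0$. Thus $g(z)=EK(z-N)$ has no zeros there, and $\psi$ extends holomorphically. It is bounded on $S$, since it tends uniformly to $\pm1$ as $\operatorname{Re}z\to\pm\infty$.

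For real $y$ and bounded holomorphic $u$, define the area integral
$$[u,v]_y=\frac1\pi\iint_SK(z-y)\,u(z)\,\overline{v(z)} .$$
It converges absolutely, because $K$ decays exponentially on $S$. Substitute $\xi=T(z-y)$, and expand
$$u=\sum_{j\ge0}a_j\xi^j,\qquad v=(1-\xi^2)\sum_{j\ge0}c_j\xi^j .$$
The $c_j$ are real, with $c_0=v(y)$ and $c_1=2v'(y)$. The Jacobian is $4|K|^2$, so the integrand on the disk is $u\,\overline{v/(1-\xi^2)}$. Hence
$$[u,v]_y=\lim_{\varrho\uparrow1}\sum_{j\ge0}w_ja_jc_j,\qquad w_j=\frac{\varrho^{2j+2}}{j+1}. \tag{A16}$$
Since $\psi(z)\,EK(z-N)=E[K(z-N)T(z-N)]$, we obtain
$$E[\psi,v]_N=E[T(\cdot-N),v]_N=Ev'(N). \tag{A17}$$

Next, $\psi=v+(\alpha+\beta y)+2\beta\operatorname{artanh}\xi$. With $c_{-1}=c_{-2}=0$, its coefficients are
$$a_j=c_j-c_{j-2}+(\alpha+\beta y)1_{\{j=0\}}+\frac{2\beta}j1_{\{j\text{ odd}\}} .$$
For $j\ge2$, use $c_jc_{j-2}\le(c_j^2+c_{j-2}^2)/2$ in (A16). The remaining coefficient of $c_j^2$, for $j\ge2$, is $(w_j-w_{j+2})/2\ge w_j/(j+3)$. Minimizing over each such $c_j$ gives
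$$[\psi,v]_y\ge\tfrac56c_0^2+\tfrac38c_1^2+(\alpha+\beta y)c_0+\beta c_1-\beta^2\sum_{j=3,5,\dots}\frac{j+3}{j^2(j+1)} .$$
The sum is at most $\frac16+\frac43\big(\frac{\pi^2}8-\frac{10}9\big)<\frac13$. Now (A15) follows from (A17). ∎

We have $B=E\psi'(N)$. Also $V>0$, because $\psi$ is analytic and nonconstant. With $\alpha=\beta=0$, the lemma gives $\frac56A+\frac32B^2\le B$. Therefore $B>0$ and $V\le A\le1/5$.

Now choose $\alpha=E\psi(N)$ and $\beta=\sqrt V/\sigma$. Then $Ev(N)=0$ and $\frac12Ev(N)^2+\beta E[Nv(N)]=0$. With $b=Ev'(N)=B-\beta$, the lemma yields
$$-b\le\frac{\beta^2}3-2\beta b-\frac32b^2\le\beta^2 .$$
Consequently
$$\sqrt{e(\psi)}=B/\beta\ge1-\beta,\qquad \beta\le\frac1{\sqrt5\,\sigma}. \tag{A18}$$

We next show that $\beta\le1/2$. The weight $1-T^2$ decreases with $T^2$, and $(T^2)''\le1/2$. Hence
$$\langle T^2\rangle_y\le ET^2(y-N)\le T^2(y)+\sigma^2/4 .$$
By (A14), $|\psi(0)|\le\sigma/2$ and
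$$\tfrac12-\tfrac32\big(T^2(y)+\sigma^2/4\big)\le\psi'(y)\le\tfrac12. \tag{A19}$$
Suppose that $\sigma\le1$. For $|y|\le3$, the average of $T^2$ between $0$ and $y$ is at most $1-\frac23\tanh\frac32<0.4$. Then (A19) gives $|\psi(y)-\psi(0)|\le|y|/2$. For $|y|>3$ the same inequality holds because its left side is at most $3/2$. Thus $V\le\sigma^2/4$ and $\beta\le1/2$. If $\sigma>1$, this already follows from (A18).

Finally, $T^2(y)\le y^2/4$ and (A19) give $B\ge\frac12-\frac34\sigma^2$. So $B/\beta\ge2B\ge1-\frac32\sigma^2$, which completes the proof of (3.2). ∎

### Proof of Proposition 3.3

Choose $\omega$ with $c=\int K(u)\cos\omega u\,du<0$. Let $b$ be the logistic density, and take
$$f(y)\propto b(y/a)(2+\cos\omega y).$$
Let $a\to\infty$. Since $K$ and $K'$ are integrable,
$$\psi(y)-\frac{c\,\omega\sin\omega y}{2+c\cos\omega y}\to0$$
uniformly when $y/a$ stays in a bounded set. Moreover, $\psi$ is uniformly bounded, and differentiating $b(y/a)$ contributes $O(1/a)$ to $f'$ in $L^1$. Therefore
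$$B(\psi)\to\frac{c\,\omega^2}{4\pi}\int_0^{2\pi}\frac{\sin^2x}{2+c\cos x}\,dx<0 .$$
The last assertion follows from Proposition 2.1. ∎

## APPENDIX III
## PROOFS FROM SECTION IV

We keep the notation of Appendix I and write $\hat g=\hat f_n$ and $\hat\psi=\hat\psi_n$. Between training points $\hat g''=\hat g$, and at each training point $\hat g'$ jumps by $-1/n$. With $F_n$ the empirical distribution, this gives
$$d\hat\psi=\frac{dF_n}{\hat g}-(1-\hat\psi^2)\,dy. \tag{A20}$$
Also $g(\hat\psi-\psi)=-(\hat g'-g')-\hat\psi(\hat g-g)$. Both $\hat g(y)$ and $\hat g'(y)$ have variance at most $g(y)/(2n)$, and $|\hat\psi|\le1$. Hence
$$E(\hat\psi-\psi)^2\le4\min\{1,1/(ng)\}. \tag{A21}$$
Finally, $r\le1+\psi'$ by (A1), so
$$\int_{-a}^ar\le2a+2,\qquad K*r\le2. \tag{A22}$$

### Proof of Theorem 4.1

Put $\nu^2=\sigma^2+2$ and $\varepsilon=(\nu^4/n)^{1/3}$. We may assume that $\varepsilon\le1$. In this proof all $O$-constants are absolute.

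By (A22) and Chebyshev's inequality, with $a=(n\nu^2)^{1/3}$,
$$\eta:=\int f\min\{1,1/(ng)\}\le\frac{2a+2}n+\frac{\sigma^2}{a^2}\le\frac{5\varepsilon^2}{\nu^2}.$$
Let $\hat A=\int f\hat\psi^2$. Since $A\ge1/(3\nu^2)$, the triangle inequality and (A21) give
$$E\Big|\sqrt{\hat A/A}-1\Big|\le2\sqrt{\eta/A}=O(\varepsilon). \tag{A23}$$

By (A20),
$$B(\hat\psi)=\hat R-1+\hat A,\qquad\hat R=\frac1n\sum_i\frac{f(N_i)}{\hat g(N_i)} .$$
Sums of this form are studied in [3] under smoothness assumptions. We need only a lower bound. Put
$$\bar r=\min(r,L)1_{\{ng\ge1\}},\qquad J(x,y)=\bar r(x)K(x-y)/g(x).$$
Since $f/\hat g\ge\bar r\,g/\hat g\ge\bar r\,(2-\hat g/g)$,
$$\hat R\ge U:=\frac1n\sum_i\bar r(N_i)\Big(2-\frac1{2ng(N_i)}\Big)-\frac1{n^2}\sum_{i\ne j}J(N_i,N_j).$$
Taking expectations gives
$$EU\ge\int f\bar r-\int\frac{f\bar r}{2ng}\ge R-L\eta .$$

The terms of the first sum in $U$ lie in $[0,2L]$. For the second sum, (A22) and $K\le1/2$ give
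$$EJ(x,N)\le L,\qquad EJ(N,y)\le2L,\qquad EJ(N_1,N_2)^2\le nL^2/2 .$$
The variance formula for $U$-statistics [10, Sec. 5.2] now shows that $\operatorname{Var}U=O(L^2/n)$. Since $L=8\nu/\sigma$ and $n^{-1/2}\le\varepsilon/\nu^2$,
$$E(R-\hat R)_+\le L\eta+O(L/\sqrt n)=O\big(\varepsilon/(\sigma\nu)\big).$$

By Lemma I.1, $D+A=\sqrt{WA}\ge1/(2\sigma\nu)$. Together with (A23), this shows that
$$Y=\Big|\sqrt{\hat A/A}-1\Big|+\frac{(R-\hat R)_+}{D+A}$$
has mean $O(\varepsilon)$. If $Y\le1/4$, then $B(\hat\psi)\ge(1-3Y)(D+A)$ and $V(\hat\psi)\le(1+Y)^2A$. Therefore
$$\sqrt{\mathcal E(\hat\psi)}\ge(1-4Y)\sqrt{\mathcal E_*} .$$
This inequality is trivial when $Y>1/4$, and (4.1) follows. ∎

### Proof of Theorem 4.3

After rescaling to $h=1$, the assumptions read $\sigma\ll n\ll\sigma^4$. We can therefore choose $\gamma\to0$ with
$$\sigma^{-2}+\sigma/n\ll\gamma\ll(\sigma/n)^{2/3}.$$
Let $b(y)=\cos^2(\pi y/2)1_{\{|y|\le1\}}$, for which $I(b)=\pi^2$. Define
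$$f=(1-\gamma)b_1+\gamma b_2,\qquad b_1(y)=\frac{b(y/a)}a,\qquad b_2(y)=\frac{b(y/\ell-2)}\ell,\qquad\ell=\frac a{\sqrt\gamma}.$$
Choose $a$ so that the variance is $\sigma^2$. Then $a\asymp\sigma$. The two supports are disjoint, and $I(f)=O(\sigma^{-2})$. On the original scale, the Fisher information is thus bounded.

Convolution does not increase Fisher information, so $A\le I(g)\le I(f)=o(\gamma)$. By (A21) and (A22), $E\int b_1(\hat\psi-\psi)^2=O(\sigma/n)=o(\gamma)$. Hence
$$\int b_1\hat\psi^2=o_p(\gamma). \tag{A24}$$

On the second component, (A20) and $\hat g(N_i)\ge1/(2n)$ give
$$0\le\int b_2(1-\hat\psi^2)\le2\sum_ib_2(N_i)+\int|b_2'| .$$
The right side has mean $O\big((n\gamma+1)/\ell\big)=o(1)$. Thus $\int b_2\hat\psi^2\to1$ in probability. By (A24), $|\int f\hat\psi|\le o_p(\sqrt\gamma)+\gamma$. It follows that
$$V(\hat\psi)\ge\gamma\,(1-o_p(1)).$$
On the other hand,
$$|B(\hat\psi)|\le\frac\pi a\Big(\int b_1\hat\psi^2\Big)^{1/2}+\frac{2\gamma}\ell=o_p(\sqrt\gamma/\sigma).$$
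Therefore $e(\hat\psi)\to0$ in probability. ∎

## REFERENCES

[1] P. J. Bickel, "On adaptive estimation," *Ann. Statist.*, vol. 10, pp. 647–671, 1982.

[2] H. Chernoff and I. R. Savage, "Asymptotic normality and efficiency of certain nonparametric test statistics," *Ann. Math. Statist.*, vol. 29, pp. 972–994, 1958.

[3] B. Delyon and F. Portier, "Integral approximation by kernel smoothing," *Bernoulli*, vol. 22, pp. 2177–2208, 2016.

[4] O. Y. Feng, Y.-C. Kao, M. Xu, and R. J. Samworth, "Optimal convex M-estimation via score matching," arXiv:2403.16688, 2024.

[5] S. Gupta, J. C. H. Lee, and E. Price, "Finite-sample symmetric mean estimation with Fisher information rate," in *Proc. Conf. Learning Theory*, 2023, arXiv:2306.16573.

[6] R. T. Gustafsson, O. G. Hössjer, and T. Öberg, "Adaptive detection of known signals in additive noise by means of kernel density estimators," *IEEE Trans. Inform. Theory*, vol. 43, 1997.

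[7] J. L. Hodges, Jr., and E. L. Lehmann, "The efficiency of some nonparametric competitors of the *t*-test," *Ann. Math. Statist.*, vol. 27, pp. 324–335, 1956.

[8] O. Hössjer and M. Mettiji, "Robust multiple classification of known signals in additive noise—An asymptotic weak signal approach," *IEEE Trans. Inform. Theory*, vol. 39, 1993.

[9] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, pp. 73–101, 1964.

[10] R. J. Serfling, *Approximation Theorems of Mathematical Statistics*. New York: Wiley, 1980.

[11] C. J. Stone, "Adaptive maximum likelihood estimators of a location parameter," *Ann. Statist.*, vol. 3, pp. 267–284, 1975.

[12] H. Zou and M. Yuan, "Composite quantile regression and the oracle model selection theory," *Ann. Statist.*, vol. 36, pp. 1108–1126, 2008.
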